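\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Recurrent Controllers with Subpolynomial Memory for Smooth Convex Mean Field Control Problems with Delay}
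\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much memory a recurrent controller needs in a mean field control problem with pointwise delay in the state, in its mean and in the control. The drift is linear, the noise is additive and the control is unconstrained. The costs are convex, strongly so in the control, with bounded derivatives of every order $j\ge2$. We prove that a controller which reads the two ends of the delay window is $\e$-optimal with a hidden state of $\e^{-o(1)}$ bits. If the $j$th derivatives of the costs grow at most like $e^{O(j^2)}$, then $\exp(C\sqrt{\log(1/\e)})$ bits suffice, and in this class the bound is optimal up to the value of $C$. When the coefficient of the delayed control never vanishes, the same bounds hold for a controller which reads only the current state and the Brownian increments, although either input alone can require $c/\e$ bits. For quadratic costs, finitely many moving averages give the optimal control exactly. The bounds concern the hidden state, and not the size of the maps which update and read it.
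\end{abstract}

\section{Introduction}

Delay enters a control problem whenever a decision has a consequence a fixed time $\tau$ later. An example is the inter-bank model of \cite{CFMS}, where every loan has to be repaid. The optimal decision then depends on the whole history over a window of length $\tau$, so that the problem is infinite dimensional. Fouque and Zhang \cite{FZ} proposed to solve mean field control problems of this kind with a long short-term memory (LSTM) network reading the Brownian increments, and Han and Hu \cite{HH} used a network reading the state. Both methods rest on the expectation that a small hidden state, updated recursively, can stand in for the history. It is natural to ask how small this state can be.

Two kinds of answers are available. The first consists of exact reductions to the current state and a moving average \cite{EOS,LR,BR}. These require special algebraic relations among the coefficients. The second consists of approximations, by Markov chains \cite{Ku}, by discretizing the history \cite{FN}, or by Laguerre expansions of a distributed delay \cite{FT}. For pointwise delay, the known error bounds call for a state whose dimension is a power of $1/\e$. Power laws also govern the rational approximation of linear delay systems \cite{GLP}, and related lower bounds hold for linear recurrent networks \cite{FOB}. Controls built on the signature of the noise are known to be dense \cite{BBHRN}. Error estimates for path-dependent McKean--Vlasov control, with networks fed the whole discretized history, are given in \cite{BCLR}. For controllers with a bounded number of bits under partial observation, we refer to \cite{KES}.

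In this paper, we show that the power law disappears once the controller also sees what leaves the window. We work in any dimension and on any horizon, with linear drift, additive noise and smooth convex costs, and we impose no relation among the coefficients. A controller reading $X_t$ and $(X_{t-\tau},\alpha_{t-\tau})$ then needs fewer bits than any power of $1/\e$. Under a growth condition on the derivatives, which is weaker than uniform analytic or Gevrey bounds, it needs at most
\[
\exp\big(C\sqrt{\log(1/\e)}\big)
\]
bits, and we construct a problem satisfying the same condition for which this order is necessary. One may object that the delayed input has to be stored somewhere. When there is delay in the control, the controlled system itself stores it. We prove that the same bounds then hold for a controller which reads only the input of \cite{FZ} together with that of \cite{HH}. In the meantime, a quadratic example shows that either of the two alone can require $c/\e$ bits. We also show that every linear-quadratic problem in our class has an exact finite dimensional feedback.

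The idea of the proof is to change the speed of time $\tau$-periodically. Such a change preserves the form of the optimality system, and the solution depends smoothly on the square root of the speed, even where the speed is zero. A short piece of the history can therefore be shrunk to nothing, and Taylor's formula at that point shows that the piece acts only through a few iterated integrals. These integrals can be updated as data enter and leave the window. Several ingredients are classical. Folding a delay equation onto one period is the method of steps, used in control in \cite{Gu}. Deriving regularity from a parameter which rescales time is a device from parabolic equations \cite{An}. The iterated integrals and their concatenation rule are due to Chen \cite{Ch}, and our expansion is a forward-backward analogue of the series of Fliess \cite{Fl}. Signatures of short blocks were used as features for recurrent networks in \cite{LLYN}, and signalling through the controlled system goes back to \cite{Wi}.

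Our class is smaller than that of \cite{FZ} in several respects: the data are more regular, the volatility is deterministic, the control is unconstrained, and the law enters through its mean. We do not bound the size of the maps which update and read the hidden state, and we do not study training.

The paper is organized as follows. Section \ref{formulation} introduces the problem and the controllers. Section \ref{algorithm} describes the algorithm and states the results. In Section \ref{smp} we establish the stability of the optimality system under periodic time changes, and in Section \ref{expansion} we derive the expansion. The upper bounds are proved in Section \ref{upper}, and the lower bounds in Section \ref{lower}.

\section{Formulation of the Problem}\label{formulation}

Let $W$ be a Brownian motion of any finite dimension, with augmented filtration $(\F_t)$, and write $\E_t=\E[\,\cdot\,|\F_t]$. Fix $T>\tau>0$ and put $n=\lceil T/\tau\rceil$. We denote by $\A$ the Hilbert space of progressively measurable $\R^{d'}$-valued processes with $\|\alpha\|^2=\E\int_0^T|\alpha_t|^2dt<\infty$. The state $X_t\in\R^d$, with mean $m_t=\E X_t$, follows
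\begin{equation}\label{state}
\begin{aligned}
dX_t&=\big(b_0+b_1X_t+\bar b_1m_t+b_2X_{t-\tau}+\bar b_2m_{t-\tau}+b_3\alpha_t+b_4\alpha_{t-\tau}\big)dt+\sigma\,dW_t,\\
X_0&=x_0,\qquad X_t=0,\quad\alpha_t=0\quad\text{for }t\in[-\tau,0),
\end{aligned}
\end{equation}
where the coefficients are evaluated at time $t$. The objective is to minimize
\begin{equation}\label{cost}
J(\alpha)=\E\Big[\int_0^Tf(X_t,m_t,X_{t-\tau},m_{t-\tau},\alpha_t)\,dt+g(X_T,m_T)\Big].
\end{equation}
The arguments of $f$ are written $(x,m,x',m',\alpha)$. Throughout the paper we assume
\begin{enumerate}[label=(H2.\arabic*),leftmargin=4em]
\item The coefficients $b_i,\bar b_i,\sigma$ are deterministic and Lipschitz continuous on $[0,T]$.
\item The functions $f,g$ are smooth and convex. For some $\kappa>0$ we have $D^2f[v,v]\ge\kappa|v_\alpha|^2$ for all $v$, where $v_\alpha$ is the control component of $v$.
\item For every $j\ge2$, the derivatives $D^jf$ and $D^jg$ are bounded.
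\end{enumerate}
For the sharp bound, we further assume
\begin{enumerate}[label=(H2.\arabic*),leftmargin=4em,start=4]
\item There is $C_0$ such that $|D^jf|+|D^jg|\le e^{C_0j^2}$ for every $j\ge2$.
\end{enumerate}
Constants $C,c>0$ depend only on the problem and may change from line to line. Since $X$ is a bounded affine function of $\alpha$, the functional $J$ is strongly convex with a Lipschitz gradient. It has a unique minimizer $\alpha^*$, with state $X^*$ and mean $m^*$, and
\begin{equation}\label{gap}
\frac\kappa2\|\alpha-\alpha^*\|^2\le J(\alpha)-J(\alpha^*)\le C\|\alpha-\alpha^*\|^2 .
\end{equation}

A \emph{recurrent controller with $B$ bits} consists of a deterministic partition $0=t_0<\dots<t_N=T$ and of Borel maps $\varphi_i,\psi_i$, which act by
\begin{equation}\label{rnn}
h_i=\varphi_i(h_{i-1},O_i)\in\{0,1\}^B,\qquad \alpha_t=\psi_i(h_i)\quad\text{for }t\in[t_i,t_{i+1}),
\end{equation}
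with $h_{-1}$ fixed. The input $O_i$ consists of one or more of
\[
O_i^W=W_{t_i}-W_{t_{i-1}}\quad(O_0^W=0),\qquad O_i^X=X_{t_i},\qquad O_i^\tau=(X_{t_i-\tau},\alpha_{t_i-\tau}).
\]
Every recurrent network whose state is kept in finite precision is of this form. We write $B_W(\e)$, $B_X(\e)$, $B_{X,\tau}(\e)$, $B_{X,W}(\e)$ and $B_{X,W,\tau}(\e)$ for the least $B$ such that some controller with the indicated inputs achieves $J(\alpha)\le J(\alpha^*)+\e$.

\section{Solving the Problem Using Sliding Signatures}\label{algorithm}

\subsection{The Hidden State}

Write $\theta=(X,\alpha)$. In Section \ref{smp} we collect the coefficients and the mean field terms in a finite dimensional deterministic path $e(t)$, and we form the path
\begin{equation}\label{path}
\ba^*(r)=\big(\theta^*_r,\ e(r+\tau),\dots,e(r+n\tau)\big),\qquad r\in[-\tau,T).
\end{equation}
We call the values of such a path \emph{letters}, and a bounded measurable path on a finite interval a \emph{word}. Words are considered up to translation of time, and $\bu\bv$ denotes concatenation. A \emph{step word} is piecewise constant with finitely many pieces. The optimal control will be written in the form
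\begin{equation}\label{feedback}
\alpha_t^*=\hat\alpha\big(t,X_t^*,X^*_{t-\tau},U(X_t^*,\ba^*|_{[t-\tau,t)})\big),
\end{equation}
where $U$ is a functional defined on all words.

For an integer $P\ge2$, the \emph{signature} $S_P(\bw)$ of a word is the family
\begin{equation}\label{signature}
S^{\iota_1\dots\iota_r}(\bw)=\int_{s_1<\dots<s_r}\bw(s_1)^{\iota_1}\cdots\bw(s_r)^{\iota_r}\,ds,\qquad 0\le r<P,\quad\sum_j|\iota_j|<4P.
\end{equation}
Here the $\iota_j$ are multi-indices, possibly zero, and the entry with $r=0$ equals $1$. If letters have dimension $D$, there are at most $P2^{(4+D)P}\le e^{CP}$ entries. Splitting the simplex gives Chen's identity
\begin{equation}\label{chen}
S^{\iota_1\dots\iota_r}(\bu\bv)=\sum_{j=0}^rS^{\iota_1\dots\iota_j}(\bu)\,S^{\iota_{j+1}\dots\iota_r}(\bv).
\end{equation}
It computes $S_P(\bu\bv)$ from $S_P(\bu)$ and $S_P(\bv)$. Being triangular with unit diagonal, it also computes $S_P(\bv)$ from $S_P(\bu\bv)$ and $S_P(\bu)$. Thus data can be appended at one end of a word and removed at the other.

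\subsection{The Algorithm and Its Memory}

We cut time $\tau$-periodically into \emph{blocks} of length at most $\delta$, and each block into much shorter \emph{steps} $[t_i,t_{i+1})$. The letter recorded for step $i$ is the rounded value of $(X_{t_i},\alpha_{t_i},e(t_i+\tau),\dots,e(t_i+n\tau))$. The blocks cut the window $[t_i-\tau,t_i)$ into $O(1/\delta)$ pieces, and the controller keeps the signature of the recorded word on each piece. At $t_0=0$ these signatures are deterministic. At time $t_i$ the algorithm works as follows, the first two operations being skipped for $i=0$.
\begin{enumerate}[label=\arabic*.]
\item Append the letter of the step just completed to the newest piece, using \eqref{chen}.
\item Remove the letter of the step which has just left the window from the oldest piece, using \eqref{chen}. This letter is known from the input $O^\tau_{i-1}$.
\item Select, by a fixed rule, a word $\ba$ on the window which is constant on steps, has rounded letters, oscillates by at most $\delta^{1/4}$ on each piece, and has the stored signatures. If there is none, play $0$.
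\item Otherwise play the rounded value of $\hat\alpha(t_i,x,x',U(x,\ba))$. Here $x$ is the rounded current state, and $x'$ is the state component of the letter just removed. For $t_i<\tau$ we take $x'=0$, and for $t_i=\tau$ we take $x'=x_0$.
\end{enumerate}
The parameters, and a deterministic shift of the state input which accounts for the mean, are specified in Section \ref{upper}.

\begin{Theorem}\label{main}
Assume (H2.1)--(H2.3), and let $0<\e\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item For every $\gamma>0$ there is $C_\gamma$ such that $B_{X,\tau}(\e)\le C_\gamma\e^{-\gamma}$. If (H2.4) also holds, then
\[
B_{X,\tau}(\e)\le\exp\big(C\sqrt{\log(1/\e)}\big).
\]
\item If $b_4(t)$ is a nonzero matrix for every $t\in[\tau,T]$, then both statements hold for $B_{X,W}(\e)$.
\end{enumerate}
\end{Theorem}

Under (H2.4), the loss with $B$ bits is therefore at most $\exp(-c\log^2B)$ for large $B$. In general this order cannot be improved, even with all three inputs.

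\begin{Theorem}\label{sharp}
There is a problem satisfying (H2.1)--(H2.4), with $b_4$ constant and nonzero, for which
\[
B_{X,W,\tau}(\e)\ge\exp\big(\tfrac1{12}\sqrt{\log(1/\e)}\big)
\]
for all sufficiently small $\e$.
\end{Theorem}

The cost in this example is not analytic, and we do not know the optimal order for analytic costs. Next, neither input can be dropped from Theorem \ref{main}(ii), even for the inter-bank dynamics.

\begin{Proposition}\label{single}
Let $d=d'=1$, $\tau=1$, $T=2$, $x_0=0$, and
\[
dX_t=(\alpha_t-\alpha_{t-1})dt+dW_t,\qquad f=\alpha^2-\alpha x'+x'^2,\qquad g=0 .
\]
Then $B_W(\e)\ge c/\e$ and $B_X(\e)\ge c/\e$ for all sufficiently small $\e$.
\end{Proposition}

\subsection{The Linear-Quadratic Case}

For quadratic costs, the number of real variables does not have to grow at all.

\begin{Theorem}\label{lq}
Assume (H2.1)--(H2.2), and let $f,g$ be polynomials of degree at most two. There is a bounded deterministic matrix function $k$ such that $\alpha_t^*$ is an affine function, with deterministic coefficients depending on $t$, of $X_t^*$, $X^*_{t-\tau}$ and
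\[
H_t=\int_{t-\tau}^tk(r)\theta_r^*\,dr\in\R^{2dn}.
\]
\end{Theorem}

\begin{Remark}
The vector $H$ satisfies $\dot H_t=k(t)\theta_t^*-k(t-\tau)\theta^*_{t-\tau}$. In the numerical example of \cite{FZ}, where $d=1$, $T=10$ and $\tau=4$, it has six components.
\end{Remark}

\section{Stochastic Maximum Principle under Periodic Time Changes}\label{smp}

We first recall the optimality condition; see \cite{CW,FZ}, and \cite{PY} for anticipated backward equations. The gradient of $J$ in $\A$ is $(\partial_\alpha f+b_3^\top Y)_t+\E_t(b_4^\top Y)_{t+\tau}$, where
\begin{equation}\label{adjoint}
\begin{aligned}
Y_t&=\E_t\Big[\partial_xg+\E\partial_mg+\int_t^T\big((b_1^\top Y+\partial_xf)_s+(b_2^\top Y+\partial_{x'}f)_{s+\tau}+\pi_s\big)ds\Big],\\
\pi_s&=\E\big[(\bar b_1^\top Y+\partial_mf)_s+(\bar b_2^\top Y+\partial_{m'}f)_{s+\tau}\big].
\end{aligned}
\end{equation}
A subscript on a bracket is the time at which everything inside is evaluated, and brackets vanish from time $T$ on. At $\alpha^*$ the gradient is zero. Since $\partial^2_{\alpha\alpha}f\ge\kappa$, this bounds $\E|\alpha_t^*|^2$ uniformly in $t$. Hence $m^*$ is Lipschitz on $[0,T]$, and $\pi$, taken from now on at the optimum, is bounded.

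We freeze the mean field terms. Let $\beta(t)=b_0+\bar b_1m_t^*+\bar b_2m^*_{t-\tau}$, and set
\[
e(t)=\big(\beta(t),b_1(t),\dots,b_4(t),\sigma(t),m_t^*,m^*_{t-\tau},\pi_t,1\big)\ \text{ for }0\le t<T,\qquad e(t)=0\ \text{ for }t\ge T.
\]
This path lies in a compact box $\cE$ with integer corners whose last factor is $[0,1]$. For a point $e=(\beta,b_1,\dots,b_4,\sigma,m,m',\pi,\omega)$ of $\cE$, define
\begin{align*}
F(e;x,x',\alpha)&=\omega f(x,m,x',m',\alpha)+(1-\omega)\frac\kappa2|\alpha|^2+\pi\cdot x,\\
G(x)&=g(x,m_T^*)+x\cdot\E\,\partial_mg(X_T^*,m_T^*).
\end{align*}
The Hessian of $F$ in $(x,x',\alpha)$ is bounded and satisfies the inequality in (H2.2), uniformly in $e$.

A letter is a point $a=(y,e_0,\dots,e_{n-1})$ of $\R^{d+d'}\times\cE^n$, with $y=(y^X,y^\alpha)$. Letters are measured in the maximum norm, and $\cA_K$ is the box of letters with $|y|\le K$, where $K\ge1$. A word $\ba$ on $[0,\varrho)$ defines a problem with delay $\varrho$ and horizon $\bar T=n\varrho$. For $s\in[0,\varrho)$, its initial history is $\theta_{s-\varrho}=y(s)$, and its coefficients at time $s+i\varrho$ are $e_i(s)$.

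In addition, let $\lambda$ be a deterministic, bounded, $\varrho$-periodic real function with $\int_0^\varrho\lambda^2\le\tau+1$, and put $d\nu=\lambda^2ds$. We consider the following system for $V=(X,Y,\alpha)$ on $[0,\bar T]$:
\begin{equation}\label{system}
\begin{aligned}
X_s&=x+\int_0^s\big(\beta+b_1X_r+b_2X_{r-\varrho}+b_3\alpha_r+b_4\alpha_{r-\varrho}\big)\nu(dr)+\int_0^s\lambda\sigma\,dW,\\
Y_s&=\E_s\Big[\nabla G(X_{\bar T})+\int_s^{\bar T}\big((b_1^\top Y+\partial_xF)_r+(b_2^\top Y+\partial_{x'}F)_{r+\varrho}\big)\nu(dr)\Big],\\
0&=(\partial_\alpha F+b_3^\top Y)_s+\E_s(b_4^\top Y)_{s+\varrho}.
\end{aligned}
\end{equation}
Brackets now vanish from time $\bar T$ on. Solutions are adapted, with $\E\int|\alpha|^2d\nu<\infty$. For a process $V$, we write $|V|_\infty$ for its essential supremum in time, and $\|V\|_p$ for the $L^p$ norm of $|V|_\infty$.

Differences and derivatives of solutions satisfy a linear system. Let $Q_s$ be a progressively measurable symmetric matrix with $v\cdot Q_sv\ge\kappa|\alpha|^2$ for all $v=(x,x',\alpha)$. Let $Q^G\ge0$ be an $\F_{\bar T}$-measurable symmetric matrix, and suppose that both are bounded by a constant. With $(\phi^x,\phi^{x'},\phi^\alpha)_s=Q_s(\xi_s,\xi_{s-\varrho},\gamma_s)$, and with $\xi,\gamma$ equal to zero before time $0$, the system reads
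\begin{equation}\label{linear}
\begin{aligned}
\xi_s&=R_s^1+\int_0^s\big(b_1\xi_r+b_2\xi_{r-\varrho}+b_3\gamma_r+b_4\gamma_{r-\varrho}\big)\nu(dr),\\
\zeta_s&=\E_s\Big[R_s^2+Q^G\xi_{\bar T}+\int_s^{\bar T}\big((b_1^\top\zeta+\phi^x)_r+(b_2^\top\zeta+\phi^{x'})_{r+\varrho}\big)\nu(dr)\Big],\\
0&=(\phi^\alpha+b_3^\top\zeta)_s+\E_s\big[(b_4^\top\zeta)_{s+\varrho}+R_s^3\big].
\end{aligned}
\end{equation}
The source $R^1$ is adapted, while $R^2$ and $R^3$ need only be measurable.

\begin{Lemma}\label{stability}
Let $p\ge4$ and $R=\sup_s(|R_s^1|+|R_s^2|+|R_s^3|)\in L^p$. Then \eqref{linear} has a unique solution, and
\[
\|(\xi,\zeta,\gamma)\|_p\le C\|R\|_{L^p}.
\]
The constant depends on the bounds for $Q$ and $Q^G$, but not on $p$, $\varrho$, $\lambda$ or the word.
\end{Lemma}

\begin{proof}
All uses of Gronwall's inequality below are with respect to $\nu$, whose mass is at most $n(\tau+1)$. Given $\gamma$, the first two equations determine $\xi$ and $\zeta$. Fix $t$, and put
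\[
I_t=\int_0^t|\gamma|\,d\nu,\qquad N_t=I_t+(\E_tR^2)^{1/2},\qquad A_t^2=\E_t\int_t^{\bar T}|\gamma|^2d\nu .
\]
Write $\xi=\xi^0+\xi^1$, where $\xi^1$ solves the first equation with $R^1=0$ and with $\gamma$ replaced by $\gamma\mathbf 1_{[t,\bar T]}$. Then $\sup|\xi^0|\le C(R+I_t)$ and $\E_t\sup|\xi^1|^2\le CA_t^2$. Write $\zeta=\zeta^0+\zeta^1$, where $\zeta^0$ solves the second equation without the terms in $Q^G$ and $\phi$. Then $|\zeta_s^0|\le C\E_sR$.

We apply integration by parts to $\xi^1\cdot\zeta^1$. Since $\nu$ is invariant under the shift by $\varrho$, the two terms containing $b_2$ cancel, and we obtain
\[
\E_t\Big[\xi^1_{\bar T}\cdot Q^G\xi_{\bar T}+\int_t^{\bar T}(\xi_s^1\cdot\phi_s^x+\xi^1_{s-\varrho}\cdot\phi_s^{x'})\,d\nu\Big]
=\E_t\int_t^{\bar T}\gamma_s\cdot\big((b_3^\top\zeta^1)_s+(b_4^\top\zeta^1)_{s+\varrho}\big)d\nu .
\]
For $t=0$ and $R=0$, this identity shows that the third equation is coercive in $\gamma\in L^2(\nu\otimes\P)$. Existence and uniqueness follow from the Lax--Milgram theorem. On $\{\lambda=0\}$ the process $\gamma$ enters no integral, and it is read from the third equation.

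Now let $v_s^1=(\xi_s^1,\xi^1_{s-\varrho},\gamma_s)$. We substitute the third equation in the identity, and move the terms containing $\xi^0$, $\zeta^0$ and $R^3$ to the right. This gives
\[
\kappa A_t^2\le\E_t\Big[\xi_{\bar T}^1\cdot Q^G\xi_{\bar T}^1+\int_t^{\bar T}v^1\cdot Qv^1\,d\nu\Big]\le CA_tN_t,
\]
so that $A_t\le CN_t$. The first two equations then yield $|\xi_t|+|\xi_{t-\varrho}|+\sup_{s\ge t}\E_t|\zeta_s|\le CN_t$. The third yields $|\gamma_t|\le CN_t$ for almost every $t$. By Gronwall's inequality for $I$,
\[
|(\xi,\zeta,\gamma)|_\infty\le C\sup_t(\E_tR^2)^{1/2}.
\]
We conclude by Doob's inequality in $L^{p/2}$, whose constant is at most $2$.
\end{proof}

By the same integration by parts, \eqref{system} is the first order condition for minimizing the strongly convex functional $\E[\int F\,d\nu+G(X_{\bar T})]$. It therefore has a unique solution, $\alpha$ being again read from the third equation on $\{\lambda=0\}$. For $\lambda\equiv1$ we define
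\[
U(x,\ba)=(Y_0,\E Y_\varrho).
\]
We also define $\hat\alpha(t,x,x',(Y,\bar Y))$ as the solution $\alpha$ of
\[
\partial_\alpha F(e(t);x,x',\alpha)+b_3(t)^\top Y+b_4(t+\tau)^\top\bar Y=0,
\]
where $b_4=0$ from time $T$ on. It is Lipschitz in $(x,x',Y,\bar Y)$, uniformly in $t$.

\begin{Lemma}\label{lipschitz}
If $|x|\le K$ and the letters lie in $\cA_K$, then $\|V\|_p\le CK\sqrt p$ for $p\ge4$. For two such initial states and two such words of length $\tau$,
\begin{multline}\label{lip}
|U(x,\ba)-U(\tilde x,\tilde\ba)|\le C\Big(|x-\tilde x|+\sup|y^X-\tilde y^X|+\int_0^\tau|y^\alpha-\tilde y^\alpha|\,ds\Big)\\
+CK\max_i\sup|e_i-\tilde e_i| .
\end{multline}
\end{Lemma}

\begin{proof}
Writing increments of gradients by means of averaged Hessians, we see that $V$ itself solves \eqref{linear} with $R\le CK+\sup_s|\int_0^s\lambda\sigma\,dW|$. The integrand is deterministic, so the last term has $L^p$ norm at most $C\sqrt p$.

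In the same way, $V-\tilde V$ solves \eqref{linear}. The differences of the initial states and histories enter the sources with bounded coefficients, and $y^\alpha-\tilde y^\alpha$ enters only under an integral in $R^1$. The differences $e_i-\tilde e_i$ enter either with a factor of size $C(K+|\tilde V|_\infty)$ or through a Wiener integral. Lemma \ref{stability} with $p=4$ gives \eqref{lip}.
\end{proof}

\begin{Lemma}\label{regular}
Formula \eqref{feedback} holds. On every half-open interval between consecutive points of $\tau\Z\cup(T+\tau\Z)$, the path $e$ is $\frac12$-H\"older. If $I\subset[0,T)$ is a subinterval of such an interval, then for all $u>0$,
\begin{equation}\label{tails}
\P\big(|\theta^*|_\infty>u\big)+\P\big(\operatorname{osc}_I\theta^*>u|I|^{1/2}\big)\le Ce^{-cu^2}.
\end{equation}
\end{Lemma}

\begin{proof}
Extend $X^*$ and $Y$ by their terminal values after $T$, and $\alpha^*$ by zero. Conditionally on $\F_t$, these processes solve \eqref{system} on $[t,t+n\tau]$ with $\lambda\equiv1$ and with the word $\ba^*|_{[t-\tau,t)}$. By uniqueness,
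\[
\Upsilon_t:=(Y_t,\E_tY_{t+\tau})=U(X_t^*,\ba^*|_{[t-\tau,t)}),
\]
which is \eqref{feedback}. Taking $t=0$ in Lemma \ref{lipschitz} gives $\|(X^*,Y,\alpha^*)\|_p\le C\sqrt p$.

Let $t<t'<t+\tau$. In the formula for $\Upsilon_{t'}$, replace $\theta^*$ on $[t,t']$ by $(X_t^*,0)$. The result is $\F_t$-measurable. By \eqref{lip}, whose last term is absent here, it differs from $\Upsilon_{t'}$ by at most $C\sqrt{p(t'-t)}$ in $L^p$. By \eqref{adjoint}, $\Upsilon_t-\E_t\Upsilon_{t'}$ has $L^p$ norm at most $C\sqrt p\,(t'-t)$. Hence
\[
\|\Upsilon_{t'}-\Upsilon_t\|_{L^p}\le C\sqrt{p(t'-t)} .
\]
By \eqref{feedback}, the increments of $\theta^*$ obey the same bound on each of the stated intervals. Gaussian chaining gives \eqref{tails} for a version which is continuous on these intervals. The H\"older continuity of $\pi$, and hence of $e$, follows from \eqref{adjoint}.
\end{proof}

\section{Expansion of the Feedback in Iterated Integrals}\label{expansion}

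In this section, $C_r$ and $C_P$ denote constants which depend only on the problem and on the index. Under (H2.4) they satisfy $C_r\le e^{Cr^2}$ and $C_P\le e^{CP^2}$.

\begin{Theorem}\label{swap}
Let $P\ge2$, $\delta\le1$ and $|x|\le K$. Let $\bu,\bv,\bw,\bw'$ be step words with letters in $\cA_K$, the length of $\bu\bv$ being in $(0,\tau]$. Suppose that each of $\bw,\bw'$ has length at most $\delta$ and oscillation at most $\delta^{1/4}$. If $S_P(\bw)=S_P(\bw')$, then
\[
|U(x,\bu\bw\bv)-U(x,\bu\bw'\bv)|\le C_PK^{12P}\delta^P .
\]
\end{Theorem}

The proof is based on varying the durations of the letters of $\bw$. Fix $x,\bu,\bv$, and let $a^{[h]}$ be the word of length $h$ with constant letter $a$. For $a_1,\dots,a_l\in\cA_K$ and real numbers with $\sum_j\lambda_j^2\le1$, put
\begin{equation}\label{cU}
\cU(\lambda_1,a_1;\dots;\lambda_l,a_l)=U\big(x,\ \bu\,a_1^{[\lambda_1^2]}\cdots a_l^{[\lambda_l^2]}\,\bv\big).
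\end{equation}
A direction $(\dot\lambda_j,\dot a_j)_{j\le l}$ is called \emph{normalized} if $\sum_j\dot\lambda_j^2\le1$ and $\max_j|\dot a_j|\le1$.

\begin{Lemma}\label{smooth}
The function $\cU$ is smooth, including at the points where some $\lambda_j$ vanish. Its derivatives of order $r\ge1$ in normalized directions are bounded by $C_rK^{2r}$, uniformly in $l,x,\bu,\bv$.
\end{Lemma}

\begin{proof}
\emph{A fixed time interval.} Consider \eqref{system} for the word $\bu\,a_1^{[1]}\cdots a_l^{[1]}\,\bv$, of length $\varrho$. Take $\lambda=1$ on $\bu$ and $\bv$, and $\lambda=\lambda_j$ on the $j$th unit interval. We claim that its solution $V$ satisfies $(Y_0,\E Y_\varrho)=\cU$.

Indeed, the clock $\Lambda(s)=\int_0^s\lambda^2$ satisfies $\Lambda(s+\varrho)=\Lambda(s)+\Lambda(\varrho)$, and $\Lambda(\varrho)$ is the length of the word in \eqref{cU}. Let $W'$ be the Brownian motion with $W'_{\Lambda(s)}=\int_0^s\lambda\,dW$, and let $V'$ be the solution for that word, at unit speed and driven by $W'$. Conditioning a functional of $W'$ on $\F_s$ is the same as conditioning it on the past of $W'$ at time $\Lambda(s)$. Therefore $X'\circ\Lambda$, $Y'\circ\Lambda$ and, on $\{\lambda\ne0\}$, $\alpha'\circ\Lambda$ solve \eqref{system}. The claim follows by uniqueness. The interval, the delay and the filtration are now independent of the parameter $\vartheta=(\lambda_j,a_j)_{j\le l}$.

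\emph{Differentiability.} The difference $V(\vartheta+h)-V(\vartheta)$ solves \eqref{linear} with a source which is $O(|h|)$ in every $L^p$. By Lemma \ref{stability}, it is $O(|h|)$ in every norm $\|\cdot\|_p$. Let $DV[h]$ solve \eqref{linear} with the Hessians of $F$ and $G$ along $V(\vartheta)$, and with the source obtained by differentiating \eqref{system} in $\vartheta$ at fixed $V$. By Taylor's formula and H\"older's inequality, $V(\vartheta+h)-V(\vartheta)-DV[h]$ solves the same system with a source which is $O(|h|^2)$ in every $L^p$. Thus $V$ is differentiable in every norm. The coefficients and the source of the system for $DV$ are then differentiable in every norm, so the argument can be repeated, and $V$ is smooth.

\emph{Bounds.} Take normalized directions. Each integrand in \eqref{system}, written against $ds$, is $\lambda^2$ times a function of the letter and of $V_{s-\varrho},V_s,V_{s+\varrho}$. Under (H2.4), the $j$th derivative of this function is bounded by $Ce^{Cj^2}(K+|V|_\infty)$. The same bound holds for the terminal term and for the terms of the third equation. The factor $\lambda^2$ and its derivatives, which are of the form $2\lambda\dot\lambda$ and $2\dot\lambda\dot\lambda'$, have integrals bounded uniformly in $l$, by the Cauchy--Schwarz inequality. The derivatives of $\int\lambda\sigma\,dW$ are Wiener integrals of bounded variance, and they vanish beyond order two.

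Differentiate \eqref{system} $r$ times by Fa\`a di Bruno's formula. The terms containing $D^rV$ form the system \eqref{linear}. For $r=1$, the source is bounded by $C(K+|V|_\infty)$ plus a Wiener term. For $r\ge2$, apart from the Wiener term, the source is a sum over the partitions of the $r$ directions into $j\ge2$ classes, of sizes $r_1,\dots,r_j$. There are at most $j^r$ partitions with $j$ classes, and each contributes at most
\[
e^{Cj^2}(K+|V|_\infty)\prod_{i=1}^j\big(1+|D^{r_i}V|_\infty\big).
\]
Fix a maximal order $\bar r$ and put $q=8\bar r$. By Lemma \ref{lipschitz}, $K+\|V\|_q\le K_1:=CK\sqrt q$. For $r\le\bar r$, let $N_r$ be the supremum over normalized directions of $1+\|D^rV\|_{q/(2r-1)}$; the exponent is at least $4$. Since $1+\sum_i(2r_i-1)\le2r-1$, H\"older's inequality and Lemma \ref{stability} give
\[
N_1\le CK_1,\qquad N_r\le CK_1+K_1\sum_{j=2}^re^{Cjr}\max_{r_1+\dots+r_j=r}\ \prod_iN_{r_i}.
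\]
Moreover,
\[
\sum_ir_i^2\le(r-j+1)^2+j-1\le r^2-(j-1)r .
\]
By induction, $N_r\le e^{C'r^2}K_1^{2r-1}$, as soon as $C'$ is so large that $Ce^{-C'}+\sum_{j\ge2}e^{Cjr-C'(j-1)r}\le1$ for all $r\ge1$. Taking $r=\bar r$ gives the bound $e^{Cr^2}K^{2r}$. Without (H2.4), the same recursion holds with constants depending on $r$, and it gives $C_rK^{2r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{swap}]
The function $\cU$ is smooth and even in each $\lambda_j$. Its Taylor series at $\lambda=0$ is therefore a formal series in $\lambda_1^2,\dots,\lambda_l^2$. Put $c_0=U(x,\bu\bv)$ and
\[
c_r(a_1,\dots,a_r)=2^{-r}\,\partial^2_{\lambda_1}\cdots\partial^2_{\lambda_r}\cU(\lambda_1,a_1;\dots;\lambda_r,a_r)\big|_{\lambda=0}.
\]
We claim that, with $r=\sum_jr_j$, the coefficient of $\prod_j\lambda_j^{2r_j}$ in \eqref{cU} is
\begin{equation}\label{coefficient}
\frac{1}{r_1!\cdots r_l!}\,c_r(\underbrace{a_1,\dots,a_1}_{r_1},\dots,\underbrace{a_l,\dots,a_l}_{r_l}).
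\end{equation}
To see this, set $\lambda_j=0$ whenever $r_j=0$, which deletes the letter $a_j$. Split each remaining piece into $r_j$ pieces with the same letter and with durations $\lambda_{j,1}^2,\dots,\lambda_{j,r_j}^2$. The word is unchanged if $\lambda_j^2=\sum_i\lambda_{j,i}^2$, so the Taylor series of the new function is obtained by this substitution. Comparing the coefficients of $\prod_{j,i}\lambda_{j,i}^2$ proves \eqref{coefficient}.

Write $\bw=a_1^{[\lambda_1^2]}\cdots a_l^{[\lambda_l^2]}$, so that $\sum_j\lambda_j^2\le\delta$. By \eqref{coefficient}, the terms of degree $2r$ add up to the integral of $c_r(\bw(s_1),\dots,\bw(s_r))$ over $s_1<\dots<s_r$. Taylor's formula along the segment from $0$ to $\lambda$, together with Lemma \ref{smooth}, gives
\begin{equation}\label{dyson}
\Big|U(x,\bu\bw\bv)-\sum_{r<P}\int_{s_1<\dots<s_r}c_r\big(\bw(s_1),\dots,\bw(s_r)\big)\,ds\Big|\le C_PK^{4P}\delta^P .
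\end{equation}
The same estimate holds for $\bw'$, with the same functions $c_r$.

The entries of \eqref{signature} with $r=1$ show that $\bw$ and $\bw'$ have the same length and the same mean letter $\bar a\in\cA_K$. All their letters are within $\delta^{1/4}$ of $\bar a$. Replace $c_r$ by its Taylor polynomial of total degree $4P-1$ at $(\bar a,\dots,\bar a)$. The remainder involves derivatives of $\cU$ of order $2r+4P\le6P$, so it is at most $C_PK^{12P}\delta^P$. After this replacement, the sum in \eqref{dyson} is a linear combination of the entries of $S_P(\bw)$, and the sum for $\bw'$ is the same combination of the entries of $S_P(\bw')$. The two sums are equal, and the theorem follows.
\end{proof}

\section{Upper Bounds on the Memory}\label{upper}

For $\alpha\in\A$, let $\tilde X$ solve \eqref{state} with $m$ replaced by $m^*$. Then $X-\tilde X$ solves a deterministic linear delay equation, so it is deterministic. Suppose that a controller reading $\tilde X$ produces the control $\alpha$. We may let the maps $\varphi_i$ subtract the corresponding function $X-\tilde X$ from the state inputs. By induction over the steps, the modified controller produces the same $\alpha$ when it reads $X$. It is therefore enough to construct controllers which read $\tilde X$. Note that, pathwise,
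\begin{equation}\label{pathwise}
\sup_{s\le t}|\tilde X_s-X_s^*|\le C\int_0^t|\alpha_s-\alpha_s^*|\,ds .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(i)]
By monotonicity, we may assume that $1/\e$ is a large integer. Put $L=\log(1/\e)$ and $K=\lceil L\rceil$. In the general case, fix $P\ge3$ and take $\delta=\e^{1/(P-2)}$. Under (H2.4), take $P=\lceil\sqrt L\rceil$ and $\delta=e^{-C_1P}$ with $C_1$ large, and note that $K\le P^2$. In both cases, for small $\e$,
\begin{equation}\label{choice}
\e\le\delta\le e^{-\sqrt L},\qquad C_PK^{12P}\delta^{P-1}\le\e .
\end{equation}
The blocks form a $\tau$-periodic partition containing $0$ and $T$, with lengths in $[\delta/2,\delta]$. Each block is divided into $\e^{-4}$ equal steps. To round a number means to clip it to $[-K,K]$ and replace it by a nearest multiple of $\e^2$, so that rounded letters lie in $\cA_K$.

\emph{Memory.} On a piece whose steps have length $\Delta\ge\e^5/2$, each entry of \eqref{signature} is an integer multiple of $\Delta^r\e^{2\sum|\iota_j|}/r!$, and its modulus is at most $K^{4P}$. It can be stored exactly in $CPL$ bits. In particular, no error accumulates in the first two operations of the algorithm. Besides the signatures, only two letters and the current action are kept. Hence
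\[
B\le C\delta^{-1}e^{CP}PL .
\]
This is $O(\e^{-1/(P-2)}L)$ in the first case, where $P$ is arbitrary, and $e^{O(\sqrt L)}$ in the second.

\emph{Accuracy.} Let $\Omega_0$ be the event that $|\theta^*|_\infty\le K-1$, that $\theta^*$ oscillates by at most $\delta^{1/3}$ on every block, and that it oscillates by at most $\e$ on every step. By \eqref{tails} and \eqref{choice}, $\P(\Omega_0^c)\le\e^4$ for small $\e$. Put $D_t=\e+\int_0^t|\alpha-\alpha^*|\,ds$. We show by induction over the steps that, on $\Omega_0$,
\begin{equation}\label{induction}
|\alpha_t-\alpha_t^*|\le C_2D_t
\end{equation}
for a constant $C_2$. Suppose that this holds before $t_i$. By Gronwall's inequality, $|\alpha-\alpha^*|\le C_2e^{C_2T}\e$ there. For small $\e$, it follows from \eqref{pathwise} and Lemma \ref{regular} that the state has not been clipped, and that the recorded word $\hat\ba$ on the window oscillates by at most $\delta^{1/3}+O(\delta^{1/2})\le\delta^{1/4}$ on each piece. Thus $\hat\ba$ is a candidate in the third operation, and some word $\ba$ is selected.

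We change $\hat\ba$ into $\ba$ one piece at a time. There are $O(1/\delta)$ pieces, so Theorem \ref{swap} and \eqref{choice} give
\[
|U(x,\ba)-U(x,\hat\ba)|\le C\e .
\]
The recorded values of $e$ are within $C\e^2$ of the true ones. Hence \eqref{lip} and \eqref{pathwise} give
\[
\big|U(x,\hat\ba)-U(X^*_{t_i},\ba^*|_{[t_i-\tau,t_i)})\big|\le CD_{t_i}.
\]
We also have $|x-X^*_{t_i}|+|x'-X^*_{t_i-\tau}|\le CD_{t_i}$. None of these constants depends on $C_2$. Now \eqref{feedback}, the Lipschitz property of $\hat\alpha$ and the bound on the oscillation of $\alpha^*$ give \eqref{induction} on $[t_i,t_{i+1})$, provided that $C_2$ was chosen large enough.

Consequently $|\alpha-\alpha^*|_\infty\le C\e$ on $\Omega_0$. Outside $\Omega_0$ we have $|\alpha|\le CK$. By the Cauchy--Schwarz inequality and \eqref{gap}, $J(\alpha)-J(\alpha^*)\le CK^2\e^2\le\e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
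The preceding controller uses $O^\tau$ for one purpose only. At time $t_{i+1}+\tau$, it must know the rounded state and action recorded for step $i$. These form a string of at most $CL$ bits $s_1,s_2,\dots$, which we send through the dynamics.

Divide each step into $2\e^{-6}$ equal substeps, whose length $\Delta'$ lies in $[\e^{11}/4,\e^{10}]$. If $0\le t_i<T-\tau$, choose a unit vector $v_i$ with $|b_4(t_i+\tau)v_i|\ge c$. This is possible because $b_4$ is continuous and does not vanish on $[\tau,T]$. On substep $2j$ of step $i$, add $\e s_jv_i$ to the action. The recorded letter keeps the action without this perturbation.

At the end of each substep $[r,r+\Delta']$ with $r\ge\tau$, the controller computes
\[
Z_r=\frac{\tilde X_{r+\Delta'}-\tilde X_r-\sigma(r)(W_{r+\Delta'}-W_r)}{\Delta'}-b_3(r)\alpha_r,
\]
working with numbers clipped at $1/\e$ and kept to precision $\e^{20}$. Outside an event of probability $\e^4$, we have $\sup_t|\int_0^t\sigma\,dW|\le K$, and on every substep both
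\[
\operatorname{osc}\int_0^\cdot\sigma\,dW\qquad\text{and}\qquad\frac1{\Delta'}\Big|\int_r^{r+\Delta'}(\sigma(s)-\sigma(r))\,dW_s\Big|
\]
are at most $\e^3$. Indeed, these two quantities have Gaussian tails at scale $\e^5$. On the remaining event the drift of $\tilde X$ is $O(K)$, since the control is clipped. Therefore
\[
Z_r=\beta(r)+b_1(r)\tilde X_r+b_2(r)\tilde X_{r-\tau}+b_4(r)\alpha_{r-\tau}+O(\e^3),
\]
and the first three terms change by $O(\e^3)$ between consecutive substeps of a step. In the step starting at $t_i+\tau$, the values of $Z$ on substeps $2j$ and $2j-1$ thus differ by
\[
\e s_j\,b_4(t_i+\tau)v_i+O(\e^3).
\]
This determines $s_j$, and the whole string is known by time $t_{i+1}+\tau$.

Sending and receiving take $O(L)$ further bits. If a decoding error would cause a signature entry to leave its finite range, the entry is reset to zero. The perturbation adds at most $\e$ to $|\alpha-\alpha^*|$ and to the error in the recorded word. The proof of \eqref{induction} and the final estimate therefore apply on the intersection of the two good events.
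\end{proof}

\begin{proof}[Proof of Theorem \ref{lq}]
Fix $t$. Consider \eqref{system} on $[t,t+n\tau]$ with $\lambda\equiv1$, coefficients $e(\cdot)$, initial state $x$ and an arbitrary bounded history $(\theta_r)_{t-\tau\le r<t}$. The system is affine. Its expectation is the solution of the same system with $\sigma=0$, and has the same value of $U$. We may therefore work with the deterministic system.

The third equation expresses $\alpha_s$ as an affine function of $X_s,X_{s-\tau},Y_s,Y_{s+\tau}$. After this substitution, the vector $\Xi(r)=(X_{r+i\tau},Y_{r+i\tau})_{1\le i\le n}\in\R^{2dn}$ solves
\[
\dot\Xi(r)=A_1(r)\Xi(r)+A_2(r)\theta_r+A_3(r),\qquad r\in[t-\tau,t].
\]
The bounded coefficients $A_j(r)$ are determined by $e(r+\tau),\dots,e(r+n\tau)$, so they do not depend on $t$. The remaining conditions are $X_t=x$, the terminal condition, and the continuity of $X$ and $Y$ at the times $t+i\tau$. They involve only $x$, $\Xi(t-\tau)$ and $\Xi(t)$.

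Let $\Phi$ be a fundamental matrix of $A_1$ on $[-\tau,T]$, and put $k=\Phi^{-1}A_2$. Suppose that two histories have the same integral $\int_{t-\tau}^tk\theta\,dr$. Take the solution for the first history, and solve the differential equation for the second from the same value $\Xi(t-\tau)$. By variation of constants it reaches the same value $\Xi(t)$. It thus satisfies all the remaining conditions, and by uniqueness it is the solution for the second history. Since $U=(Y_t,Y_{t+\tau})$ consists of components of $\Xi(t-\tau)$ and $\Xi(t)$, it takes the same value for both. Hence the affine map $U$ depends on the history only through $\int_{t-\tau}^tk\theta\,dr$. The result follows from \eqref{feedback}, because $\hat\alpha$ is affine.
\end{proof}

\section{Lower Bounds on the Memory}\label{lower}

In both proofs below, $t_*$ is the last point of the controller's partition with $t_*\le1$, and $h_*$ is the hidden state at that point. The first example makes the controller answer a random question about its past before any delayed input arrives.

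\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{The problem.} Let $\tau=3$, $T=4$, $d=4$, $d'=1$ and $x_0=0$, with a scalar Brownian motion. Let $b$ be Lipschitz and supported in $[2,3]$, with $\int b^2=1$. The dynamics are
\[
dX_t^1=\min\{1,(2-t)^+\}\,dW_t,\qquad dX_t^2=b(t)\alpha_tdt,\qquad dX_t^3=dt,\qquad dX_t^4=\alpha_{t-3}dt .
\]
The last coordinate serves only to make $b_4$ nonzero. Let $\chi:\R\to[0,1]$ be a Gevrey function supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Put
\[
\Gamma(z)=\sum_{k\ge1}\rho_k\cos kz,\qquad\rho_k=e^{-\log^2k},
\]
and take $g=0$ and
\[
f=\tfrac12\alpha^2+C_3\big(x_1^2+x_2^2+x_3^2+(x_1')^2\big)+\chi(x_3-3)\,\sin(x_2)\,\Gamma(x_1-x_1').
\]
Since $k^j\rho_k\le k^{-2}e^{(j+2)^2/4}$, conditions (H2.3) and (H2.4) hold. We choose $C_3\ge\sup|\Gamma|$ so large that (H2.2) holds. Up to a constant,
\[
J(\alpha)=\E\Big[\int_0^4\big(\tfrac12\alpha_t^2+C_3(X_t^2)^2\big)dt+\Sigma(X_2^1)\sin X_3^2\Big],\qquad\Sigma(q)=\int_0^1\chi(s)\Gamma(q-W_s)\,ds .
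\]
Given $\F_2$, this is a deterministic problem on $[2,4]$. The least value of the integral under the constraint $X_3^2=z$ is $c_1z^2/2$, for some $c_1\ge2C_3$. The optimal $z$ therefore satisfies $|z|\le\frac12$ and $\Sigma(X_2^1)=-c_1z/\cos z$.

\emph{What a good controller remembers.} Take an $\e$-optimal controller with $B$ bits. Let $\hat\Sigma=-c_1z/\cos z$, where $z$ is now its value of $X_3^2$ clipped to $[-1,1]$. By \eqref{gap},
\[
\E|\hat\Sigma-\Sigma(X_2^1)|^2\le C\e .
\]
The delayed inputs vanish before time $3$. So $\hat\Sigma$ is a function of $\eta=(h_*,W_{t_*},W_1)$ and of the increments of $W$ after time $1$. Its conditional expectation given $\F_1$ and $X_2^1$ has the form $\bar\Sigma(\eta,X_2^1)$. Given $\F_1$, the density of $X_2^1$ is bounded below on $[W_1,W_1+2\pi]$. By Jensen's inequality,
\[
\E\int_{W_1}^{W_1+2\pi}|\bar\Sigma(\eta,q)-\Sigma(q)|^2dq\le C\e .
\]
The $k$th Fourier coefficient of $\Sigma$ is $\rho_kZ_k/2$, where $Z_k=\int_0^1\chi(s)e^{-\mathrm ikW_s}ds$. By Bessel's inequality, there are functions $\hat Z_k$ of $\eta$ with
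\begin{equation}\label{fourier}
\sum_{k\ge1}\rho_k^2\,\E|\hat Z_k-Z_k|^2\le C\e .
\end{equation}

Let $M$ be the largest even integer with $130\log^2M\le\log(1/\e)$, and put $N=M^8$. For small $\e$ we have $\e\le\rho_N^2N^{-2}$. For $1\le j\le M+1$, let $\phi_j$ be a $2\pi$-periodic $1$-Lipschitz function which equals $z-j/M$ for $|z-j/M|\le1/(4M)$, and which vanishes at distance at least $1/(2M)$ from $j/M+2\pi\Z$. Put
\[
T_j=\int_0^1\chi(s)\phi_j(W_s)\,ds .
\]
The Fej\'er mean of order $N$ of $\phi_j$ is uniformly within $CN^{-1}\log N$ of $\phi_j$. Use it in place of $\phi_j$, and use $\hat Z_k$ in place of $Z_k$. This defines functions $\hat T_j(\eta)$. By \eqref{fourier} and Markov's inequality, with probability tending to one as $\e\to0$,
\begin{equation}\label{estimate}
\max_j|\hat T_j(\eta)-T_j|\le CN^{-1}\log N=o(M^{-6}).
\end{equation}

\emph{Counting.} Divide $[0,1]$ into $M^4$ equal intervals. Let $\Omega_1$ be the event that $W_{1/4}<0$, that $W_{3/4}>2$, and that $W$ oscillates by at most $1/(10M)$ on each interval. For large $M$ we have $\P(\Omega_1)\ge p_0>0$. For each $j\le M+1$, select the first interval in $[\frac14,\frac34]$ at whose right end $W\ge j/M$. On $\Omega_1$ these intervals exist and are distinct. Keep $M$ of them which do not contain $t_*$ in their interior. The selection depends only on the values of $W$ on the grid.

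Let $\mathcal G$ be generated by the grid values and by the path on all the other intervals. Then $W_{t_*}$ and $W_1$ are $\mathcal G$-measurable. Given $\mathcal G$, the Brownian bridges on the $M$ retained intervals are independent. On $\Omega_1$, the path on the interval selected for $j$ stays where $\phi_j$ is linear and where the other test functions vanish. Hence, on $\Omega_1$ and for each retained $j$, the variable $T_j$ equals a $\mathcal G$-measurable variable plus the integral of the corresponding bridge. These integrals are independent Gaussian variables with variance $M^{-12}/12$.

For each fixed value of $h_*$, \eqref{estimate} confines each of them to a $\mathcal G$-measurable interval of length $o(M^{-6})$. For large $M$, this has probability at most $4^{-M}$. Summing over the values of $h_*$, we obtain
\[
p_0-o(1)\le2^B4^{-M}.
\]
Thus $B\ge M\ge\exp(\frac1{12}\sqrt{\log(1/\e)})$ for small $\e$.
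\end{proof}

\begin{proof}[Proof of Proposition \ref{single}]
On $[1,2]$ the control affects only the instantaneous cost, so $2\alpha^*_{1+s}=X_s^*$ for $s\in[0,1]$. Take an $\e$-optimal controller with $B$ bits, and let $Z$ be the process it observes, either $W$ or $X$. Its control is a function of the path of $Z$. By \eqref{gap},
\[
\E\int_0^1|2\alpha_{1+s}-X_s|^2ds\le C\e .
\]
On $[0,1]$, the difference $X-Z$ is either $0$ or $\int_0^\cdot\alpha$, so it is bounded in $L^2(\Omega;H^1)$. Approximation by step functions shows that a ball of $H^1(0,1)$ has a $\sqrt\e$-net $\mathcal N$ in $L^2(0,1)$ with $\log|\mathcal N|\le C\e^{-1/2}\log(1/\e)$. If the ball and $C$ are large enough, the set of paths
\[
E=\Big\{\min_{\phi\in\mathcal N}\|2\alpha_{1+\cdot}-\phi-Z\|_{L^2(0,1)}\le C\sqrt\e\Big\}
\]
has probability at least $\frac12$ under the law of $Z$.

Let $\mathbb Q$ be the Wiener measure. The control on $[1,2]$ is a function of $h_*$, of $Z_{t_*}$ and of $Z|_{[1,2]}$. Under $\mathbb Q$, given the last two, $Z|_{[0,1]}$ consists of at most two Brownian bridges, one of which has length at least $\frac12$. By Anderson's inequality and the $L^2$ small ball estimate (see \cite{LS}), such a bridge lies in any given $L^2$ ball of small radius $r$ with probability at most $e^{-c/r^2}$. Summing over $h_*$ and $\phi$ gives
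\[
\mathbb Q(E)\le2^B|\mathcal N|e^{-c/\e}.
\]
The relative entropy $H$ of the law of $Z$ with respect to $\mathbb Q$ is zero if $Z=W$. If $Z=X$, Girsanov's theorem bounds it by $\frac12\E\int_0^2|\alpha_t-\alpha_{t-1}|^2dt\le C$. The entropy inequality $\P(Z\in E)\log(1/\mathbb Q(E))\le H+\log2$ then bounds $\mathbb Q(E)$ below by a positive constant. Hence $B\ge c/\e$ for small $\e$.
\end{proof}

\end{document}
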